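# Approximating Opaque Top-k Queries Beyond 1 − 1/e

Claude

*Autonomous unpublished manuscript*

**Abstract.** An opaque top-$k$ query over a clustered dataset can be modeled as a bandit with $L$ arms, whose reward is the sum of the $k$ best scores seen when the user stops. Chang and Nargesian bound this reward from below by roughly $(1-1/e)\,\mathrm{OPT}-\tilde O(T^{2/3})$, where the iteration limit $T$ is unknown. We improve both terms. For arbitrary score distributions on $[0,M]$, a greedy algorithm with a smoothed threshold obtains $0.82\,\mathrm{OPT}-O(ML)$ at every $T$. The additive term is independent of $T$ and $k$, and its order is optimal. No algorithm can raise the factor above $\sqrt3/2\approx0.866$, even if it knows the distributions. A second algorithm learns to come arbitrarily close to the best possible factor on every instance.

## 1 Introduction

When a top-$k$ query ranks elements by an expensive black-box function, scoring the whole dataset may be out of the question. Chang and Nargesian [1] proposed to cluster the data, treat each cluster as an arm of a bandit, and measure progress by the sum of the top $k$ scores (STK). The user may stop at any moment, so a single run has to be good for all iteration limits.

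### 1.1 Anytime Top-*k* Queries

Let $\mathrm{OPT}_T$ be the expected STK of the best adaptive policy that knows both $T$ and the score distributions. For a finite domain of non-negative integer scores, Theorem 4.4 of [1] states that an $\varepsilon$-greedy algorithm achieves

$$\mathbb E[\mathrm{STK}(S_T)]\ge\left(1-e^{-1-1/(2T)}\right)\mathrm{OPT}_T-\tilde O(T^{2/3}).$$

To our knowledge, this is the best existing guarantee for the problem. It has two limitations. First, $\mathrm{OPT}_T$ is at most $k$ times the largest score, so the additive term eventually makes the bound vacuous. Second, the factor tends to $1-1/e$, which comes from general submodular maximization. A sharper analysis of the same greedy rule could only go so far.

**Example 1.1.** One cluster always scores $1/2$. Another scores $1$ with probability $p<1/2$, and $0$ otherwise. A policy that maximizes the true expected marginal gain takes its first $k$ samples from the first cluster. Afterwards it gains less than $1/4$ per iteration in expectation, so at $T=2k$ it holds at most $3k/4$. Sampling only the second cluster gives $2pk-O(\sqrt k)$. Letting $p\to1/2$ shows that this rule cannot guarantee a factor above $3/4$.

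### 1.2 Solution Sketch

The marginal gain compares a new score with the $k$th best score so far. In Example 1.1, that threshold stays at zero until the solution is already full of mediocre elements. We replace it by a threshold that moves a fraction $7/(8k)$ of the way toward each score that exceeds it. The analysis rests on the convexity of the expected excess over a threshold.

We make the following contributions.

1. We prove that the smoothed-threshold algorithm achieves $0.82\,\mathrm{OPT}_T-O(ML)$ for all $T$ and all distributions on $[0,M]$. It knows neither $T$ nor $M$ (Theorem 4.4).
2. We give a planning algorithm that, on every instance, approaches the best factor available to an anytime policy that knows the distributions (Theorem 4.5).
3. We prove that no factor above $\sqrt3/2$ is possible, and that an additive loss of $\Omega(ML)$ is necessary (Theorem 4.6).

The model is set up in § 2 and the algorithms in § 3. All proofs are in § 4. Earlier work is reviewed in § 5, and § 6 and § 7 describe what remains open.

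## 2 Problem Definition

Table 1 collects the main symbols. We write $x_+=\max(x,0)$.

| Notation | Definition |
|---|---|
| $L$, $k$, $T$ | Number of arms, result size, iteration limit |
| $\mathcal D_l$, $X_l$ | Score distribution of arm $l$, and a sample from it |
| $S_T$ | Multiset of scores seen in the first $T$ iterations |
| $g_l(\tau)$ | Expected excess $\mathbb E(X_l-\tau)_+$ |
| $g(\tau)$ | $\max_l g_l(\tau)$ |
| $\kappa$, $\eta$, $\rho_0$ | $7/8$, $\kappa/k$, and $0.8209$ |

*Table 1: Notation.*

### 2.1 Sum-of-Top-*k* Objective

$\mathrm{STK}(S)$ is the sum of the $k$ largest elements of $S$, or of all its elements if there are fewer than $k$. Unless $M$ appears explicitly, scores are scaled to lie in $[0,1]$.

Every nonincreasing function $h\ge0$ satisfies

$$\int_0^1\min(k,h(u))\,du=\min_{\tau\in[0,1]}\Big[k\tau+\int_\tau^1h(u)\,du\Big],\tag{1}$$

with the minimum attained where $h$ crosses $k$. Taking $h(u)=\#\{x\in S:x>u\}$ makes the left side equal to $\mathrm{STK}(S)$. This gives the standard formula

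$$\mathrm{STK}(S)=\min_\tau\Big[k\tau+\sum_{x\in S}(x-\tau)_+\Big].\tag{2}$$

For an allocation $n\in\mathbb R_{\ge0}^L$ and a real $T\ge0$, define the relaxations

$$F(n)=\min_{\tau\in[0,1]}\Big[k\tau+\sum_ln_lg_l(\tau)\Big],\qquad \Phi(T)=\min_{\tau\in[0,1]}\big[k\tau+Tg(\tau)\big].$$

The functions $g_l$ and $g$ are convex, nonincreasing and 1-Lipschitz, and they vanish at $1$. By the minimax theorem, $\Phi(T)$ is the maximum of $F(n)$ subject to $\sum_ln_l=T$. Moreover $\Phi$ is concave and nondecreasing, and

$$\Phi(T)\le\min(k,T),\qquad \Phi(\lambda T)\ge\lambda\Phi(T)\quad\text{for }0\le\lambda\le1.\tag{3}$$

### 2.2 Abstract Problem

**Definition 2.1 (Top-$k$ bandit [1]).** An instance is a tuple $\mathcal D=(\mathcal D_1,\dots,\mathcal D_L)$. At each iteration a policy picks an arm and observes an independent sample from it. The policy's value at limit $T$ is $\mathbb E[\mathrm{STK}(S_T)]$, and $\mathrm{OPT}_T$ is the supremum of this value over all policies. A policy is *anytime* if it does not depend on $T$.

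The next definition isolates the cost of not knowing $T$ from the cost of learning.

**Definition 2.2 (Anytime ratio).** A number $\rho\in[0,1]$ is *attainable* for $\mathcal D$ if for each $k$ there is an anytime policy, which may depend on $\mathcal D$, such that

$$\sup_T\big(\rho\,\mathrm{OPT}_T-\mathbb E[\mathrm{STK}(S_T)]\big)\le o(k)\qquad\text{as }k\to\infty.$$

Let $\rho(\mathcal D)$ be the supremum of the attainable numbers. Let $\rho^*$ be the infimum of $\rho(\mathcal D)$ over all instances, with any number of arms.

## 3 Top-*k* Bandit Algorithms

### 3.1 Smoothed-Threshold Variant

**Greedy action.** The algorithm keeps a threshold $\theta$. Let $\hat g_l(\theta)$ be the average of $(x-\theta)_+$ over all scores $x$ seen so far from arm $l$. A greedy step pulls the arm with the largest $\hat g_l(\theta)$, breaking ties by index.

**Exploration.** A fixed fraction of the iterations is spread evenly over the arms. These iterations leave the threshold unchanged.

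> **Algorithm 1: Smoothed-threshold greedy.** Parameter: an integer $m\ge4$.
>
> Set $\theta\leftarrow0$. Repeat until the user stops:
>
> 1. Pull each arm once.
> 2. Perform $mL$ greedy steps. In each, pull an arm maximizing $\hat g_l(\theta)$, observe its score $x$, and set $\theta\leftarrow\theta+\frac{7}{8k}(x-\theta)_+$.
>
> Return the $k$ best elements seen.

Multiplying all scores by a positive constant does not change the choices of Algorithm 1. It therefore needs no bound on the scores.

### 3.2 Planning Variant

The second algorithm works in epochs of rapidly growing length and computes a schedule for each. It does use the bound on the scores. Given $\varepsilon\in(0,1/14]$, set

$$\Lambda=e^{1/\varepsilon},\qquad B=\frac{4\Lambda L}{\varepsilon}\ln\frac{4L}{\varepsilon}.$$

> **Algorithm 2: Epoch planning.**
>
> Draw $\omega$ uniformly from $[0,1)$ and put $x_j=L\Lambda^{j+\omega}$. For $j=0,1,\dots$:
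>
> 1. Draw $\lceil x_j/L\rceil$ fresh samples from each arm. Let $\hat F,\hat\Phi$ be the relaxations $F,\Phi$ for their empirical distributions.
> 2. Let $H=\lceil x_{j+1}\rceil$. Choose distributions $p_1,\dots,p_H$ on the arms to maximize $\hat\rho\in[0,1]$ subject to
> $$\hat F(p_1+\dots+p_u)\ge\hat\rho\,\hat\Phi(u)-3B\qquad(1\le u\le H).$$
> 3. For $u=1,\dots,H$, pull an arm drawn independently from $p_u$.

Step 2 is a linear program, because the minimum defining $\hat F$ is attained at $0$ or at an observed score.

## 4 Analysis

We first show that $F$ and $\Phi$ approximate the true objective, and we prove the deterministic inequality behind the constant $\rho_0$ (§ 4.1). Next, we transfer that inequality to the random run of Algorithm 1 (§ 4.2). Finally, we analyze Algorithm 2 and prove the impossibility results (§ 4.3).

### 4.1 Objective Function Analysis

**Analysis of the relaxation.** Suppose a policy draws its $i$th arm from a distribution $p_i$ determined by the past, and let $N=p_1+\dots+p_T$. For a deterministic policy, $N$ is the vector of pull counts.

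**Lemma 4.1.** *Every policy satisfies*

$$\mathbb E F(N)-\sqrt{\Phi(T)}\le\mathbb E[\mathrm{STK}(S_T)]\le F(\mathbb EN).$$

*Consequently, $\Phi(T)-\sqrt{\Phi(T)}\le\mathrm{OPT}_T\le\Phi(T)$.*

*Proof.* Fix $u\in[0,1]$. Let $\xi_i$ indicate that the $i$th score exceeds $u$, and let $\pi_i$ be its conditional mean given the past. Then $\sum_i\pi_i=\sum_lN_lP(X_l>u)$. By Jensen's inequality, $\mathbb E\min(k,\sum\xi_i)\le\min(k,\mathbb E\sum\pi_i)$. Integrating over $u$ and using (1) gives the upper bound.

For the lower bound, put $J(u)=\min(k,\sum\pi_i)$. Choose predictable weights $w_i\in[0,1]$ with $\sum w_i\pi_i=J(u)$, by taking each weight as large as possible while keeping the running sum at most $k$. Then

$$\min\Big(k,\sum\xi_i\Big)\ge J(u)-\Big|\sum w_i(\xi_i-\pi_i)\Big|.$$

The last sum is a martingale with variance at most $\mathbb EJ(u)$. By (1), $\int_0^1J=F(N)\le\Phi(T)$. Integration and the Cauchy–Schwarz inequality give the lower bound.

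The upper bound on $\mathrm{OPT}_T$ follows from $F(\mathbb EN)\le\Phi(T)$. For the lower bound, use $p_i=n/T$ with $n$ a maximizer of $F$. ∎

**Analysis of the idealized threshold.** Fix $\Theta>0$ with $\gamma:=g(\Theta)>0$. Let $g'$ be the right derivative of $g$. Convexity and $g(1)=0$ give $-1\le g'\le-\gamma$ on $[0,\Theta]$. Define

$$T_\Theta=\int_0^\Theta\frac{d\theta}{\eta\, g(\theta)},\qquad y_\tau(\theta)=\frac{g(\theta)+g'(\theta)(\tau-\theta)}{g(\theta)}.$$

To interpret these, imagine a noiseless run with known distributions. The threshold spends $d\theta/(\eta g(\theta))$ steps near $\theta$, so it reaches $\Theta$ at time $T_\Theta$. The arm pulled there has a convex $g_l$ that touches $g$ at $\theta$. Each such pull therefore contributes at least the tangent value $y_\tau(\theta)g(\theta)$ to the sum in (2).

We need a bounded version of $y_\tau$. Let $a$ be the smallest $\theta\ge0$ with $g(\theta)\le e^\kappa\gamma$, and set

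$$Y_\tau(\theta)=\begin{cases}\mathbb 1\{\theta\ge\tau\},&0\le\theta<a,\\ \min\big(8,\,y_\tau(\theta)_+\big),&a\le\theta\le\Theta.\end{cases}$$

**Lemma 4.2.** *For every $\tau\in[0,1]$,*

$$k\tau+\frac1\eta\int_0^\Theta Y_\tau(\theta)\,d\theta\ \ge\ \max\{k\Theta,\ \rho_0\Phi(T_\Theta)\}.$$

*Proof.* The bound $k\Theta$ holds because $Y_\tau\ge1$ on $[\tau,\Theta]$ and $1/\eta\ge k$. For the other bound, put $\delta(\theta)=\ln(g(\theta)/\gamma)$. Then $\delta(\Theta)=0$ and $\delta(a)\le\kappa$, with equality if $a>0$.

*Step 1: truncation loses nothing.* Let $v(\theta)=\theta+g(\theta)/|g'(\theta)|$ be the zero of the tangent at $\theta$. It is nondecreasing by convexity, and

$$y_\tau(\theta)=\frac{v(\theta)-\tau}{v(\theta)-\theta}=(v(\theta)-\tau)\,|\delta'(\theta)|.$$

Suppose $y_\tau(z)>8$ for some $z\in[a,\Theta]$. Then $z-\tau>\frac78(v(z)-\tau)>0$, so

$$\int_a^zy_\tau\le\kappa\,(v(z)-\tau)\le z-\tau\le\int_0^zY_\tau.$$

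The inequality between the two integrals persists at the supremum of such $z$. Beyond that point $Y_\tau\ge y_\tau$, and if there is no such $z$ then $Y_\tau\ge y_\tau$ on all of $[a,\Theta]$. In either case $\int_0^\Theta Y_\tau\ge\int_a^\Theta y_\tau$.

*Step 2: eliminating $\tau$.* Since $y_\tau=1-(\theta-\tau)\delta'$, integration by parts gives

$$\int_a^\Theta y_\tau=(a-\tau)\delta(a)+\int_a^\Theta(1+\delta).$$

Whether $a>0$ or $a=0$, we have $\kappa\tau+(a-\tau)\delta(a)\ge\kappa a$. Hence

$$\eta k\tau+\int_0^\Theta Y_\tau\ge\kappa a+\int_a^\Theta(1+\delta).\tag{4}$$

Now evaluate the minimum defining $\Phi(T_\Theta)$ at the smallest $b\ge0$ with $\rho_0g(b)\le\gamma$:

$$\eta\rho_0\Phi(T_\Theta)\le\kappa\rho_0b+\eta\gamma T_\Theta=\int_0^\Theta\Big(\kappa\rho_0\mathbb 1\{\rho_0e^\delta>1\}+e^{-\delta}\Big).\tag{5}$$

The right side of (4) minus the right side of (5) equals $\int_0^\Theta f(\delta(\theta))\,d\theta$, where

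$$f(x)=(1+x)\mathbb 1\{x\le\kappa\}+\kappa\mathbb 1\{x>\kappa\}-\kappa\rho_0\mathbb 1\{\rho_0e^x>1\}-e^{-x}.$$

*Step 3: reduction to one variable.* Substituting $x=\delta(\theta)$ turns this integral into $\gamma\int_0^{\delta(0)}f(x)e^xw(x)\,dx$, where $w(x)=1/|g'(\theta(x))|$. By convexity, $w$ is positive, bounded and nonincreasing in $x$. It is therefore a non-negative mixture of indicators of intervals $[0,s]$. So it suffices to show that, for all $s\ge0$,

$$K(s):=\int_0^sf(x)e^x\,dx=e^s\min(s,\kappa)-\kappa(\rho_0e^s-1)_+-s\ \ge0.$$

If $\rho_0e^s\le1$, then $s<\kappa$ and $K(s)=s(e^s-1)\ge0$. Otherwise,

$$\frac{K(s)}{\kappa e^s}=0.1791-\begin{cases}(1-s/\kappa)(1-e^{-s}),&s\le\kappa,\\ (s/\kappa-1)e^{-s},&s>\kappa.\end{cases}$$

The second expression is at most $e^{-1-\kappa}/\kappa<0.176$. For the first, the tangent to $1-e^{-s}$ at $s=0.4$ gives $1-e^{-s}\le0.06156+0.67033s$. Maximizing the resulting quadratic,

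$$(1-s/\kappa)(1-e^{-s})\le\frac{(0.06156+0.67033\kappa)^2}{4\cdot0.67033\,\kappa}<0.17904.$$

Thus $K\ge0$. ∎

### 4.2 Regret Analysis

**Preliminaries.** We view the samples of each arm as a pre-drawn i.i.d. sequence. The following standard bound holds for all sample sizes at once, which is what keeps $T$ out of the additive term.

**Lemma 4.3.** *Let $\xi_1,\xi_2,\dots\in[0,1]$ be i.i.d. with mean $\mu$, and let $0<\alpha\le1$. Each of*

$$\sup_{n\ge0}\Big[\sum_{i\le n}\xi_i-(1+\alpha)n\mu\Big]\qquad\text{and}\qquad\sup_{n\ge0}\Big[(1-\alpha)n\mu-\sum_{i\le n}\xi_i\Big]$$

*exceeds $z\ge0$ with probability at most $e^{-\alpha z}$.*

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb Ee^{\pm\alpha\xi_i}\le e^{\pm\alpha\mu+\alpha^2\mu}$. The exponential of $\alpha$ times either bracket is thus a non-negative supermartingale starting at $1$. Apply Ville's maximal inequality. ∎

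Apply the lemma to the indicators that the samples of arm $l$ exceed $u$. Let $V_l^+$ and $V_l^-$ be the integrals of the two suprema over $u\in[0,1]$. Then $\mathbb EV_l^\pm\le1/\alpha$, and Jensen's inequality gives $\mathbb Ee^{\alpha V_l^\pm/2}\le2$. Since $(x-\tau)_+=\int_\tau^1\mathbb 1\{x>u\}\,du$, the estimate based on the first $n$ samples satisfies

$$(1-\alpha)g_l(\tau)-\frac{V_l^-}{n}\le\hat g_l(\tau)\le(1+\alpha)g_l(\tau)+\frac{V_l^+}{n}\qquad\text{for all }n\ge1\text{ and all }\tau.\tag{6}$$

We can now prove the main result.

**Theorem 4.4.** *There is an absolute constant $C$ such that, for all $k,L,T$, all integers $m\ge4$, and all distributions on $[0,M]$, Algorithm 1 satisfies*

$$\mathbb E[\mathrm{STK}(S_T)]\ge\Big(0.8209-\frac Cm\Big)\mathrm{OPT}_T-Cm^5ML.$$

*In particular, one fixed value of $m$ gives $\mathbb E[\mathrm{STK}(S_T)]\ge0.82\,\mathrm{OPT}_T-O(ML)$.*

The proof picks a deterministic target $\Theta$ for the threshold. We show that the greedy steps below $\Theta$ are nearly optimal in total, and hence that $\Theta$ is reached with high probability. We then show that the arms pulled along the way recover the integral in Lemma 4.2.

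*Proof.* Take $M=1$. Write $\varepsilon=1/m$ and $\Phi=\Phi(T)$. All constants hidden in $O(\cdot)$ are absolute. By Lemma 4.1 it suffices to prove

$$\mathbb E[\mathrm{STK}(S_T)]\ge\rho_0\Phi-O(\varepsilon\Phi+L\varepsilon^{-5}).\tag{7}$$

This is trivial if $\Phi<L/\varepsilon$, so assume $\Phi\ge L/\varepsilon$. Then $T\ge L/\varepsilon$ by (3). The number $G$ of greedy steps among the first $T$ iterations satisfies $G\ge T-\varepsilon T-L\ge(1-2\varepsilon)T$.

*Step 1: the target.* For $0\le\theta\le\rho_0\Phi/k$, the definition of $\Phi$ gives $Tg(\theta)\ge(1-\rho_0)\Phi\ge\Phi/6$. Let $\Theta$ be the largest point of this interval with $T_\Theta\le(1-3\varepsilon)T$, and define $\gamma$, $a$ and $Y_\tau$ as in § 4.1. Then $\gamma T\ge\Phi/6$. Either $k\Theta=\rho_0\Phi$ or $T_\Theta=(1-3\varepsilon)T$. In both cases Lemma 4.2 and (3) give

$$k\tau+\frac1\eta\int_0^\Theta Y_\tau\ge(1-3\varepsilon)\rho_0\Phi\qquad\text{for all }\tau\in[0,1].\tag{8}$$

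Number the greedy steps $t=1,2,\dots$. Step $t$ has threshold $\theta_t$ and pulls arm $l_t$. Let $Z_t$ be the excess of its score over $\theta_t$, so that $\theta_{t+1}=\theta_t+\eta Z_t$. The conditional mean of $Z_t$ is $c_t=g_{l_t}(\theta_t)$.

Call step $t$ *live* if $t\le G$ and $\theta_t<\Theta$. This is known before the step is taken, and the live steps form a prefix $1,\dots,\sigma$. All sums over $t$ below run over live steps. We have $\sum Z_t\le\Theta/\eta+1\le2\Phi$, and so $\mathbb E\sum c_t\le2\Phi$. For any predictable weights $w_t\in[0,8]$, it follows that

$$\mathbb E\Big(\sum w_t(Z_t-c_t)\Big)^2\le128\,\Phi.\tag{9}$$

*Step 2: the weighted regret is small.* On live steps $g(\theta_t)\ge\gamma$. Define

$$R_t=\gamma\Big(1-\frac{c_t}{g(\theta_t)}\Big)\in[0,\gamma],\qquad R=\sum R_t.$$

Then

$$\gamma\sigma=R+\sum\frac{\gamma\,c_t}{g(\theta_t)}\le R+\sum c_t.\tag{10}$$

Put $\alpha=\varepsilon^2$ and $\gamma_j=\gamma(1+\alpha)^j$. For each $j\ge0$ with $\gamma_j\le g(0)$, take the point $\theta^{(j)}$ with $g(\theta^{(j)})=\gamma_j$, and an arm that attains $g$ there. Let $U_j$ be the second supremum of Lemma 4.3 for that arm's excesses over $\theta^{(j)}$. Set $U=\max_jU_j(1+\alpha)^{-j}$. For $z\ge1$,

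$$P(\alpha U>z)\le\sum_{j\ge0}e^{-z(1+\alpha j)}\le\frac{2e^{-z}}{\alpha}.$$

Hence $\mathbb EU=O(\alpha^{-1}\ln(1/\alpha))$.

At a live step $t$, every arm has at least $\varepsilon t/L$ samples. Choose $j$ with $\gamma_j\le g(\theta_t)<\gamma_{j+1}$, so that $\theta_t\le\theta^{(j)}$. Each $\hat g_l$ is nonincreasing, so the largest estimate satisfies

$$\hat g_{l_t}(\theta_t)\ge(1-\alpha)\gamma_j-\frac{U_jL}{\varepsilon t}\ge g(\theta_t)\Big(1-2\alpha-\frac{UL}{\gamma\varepsilon t}\Big).$$

Let $n_t$ be the number of earlier samples from arm $l_t$. By (6), the same estimate is at most $c_t+\alpha g(\theta_t)+V_{l_t}^+/n_t$. Combining these bounds with $R_t\le\gamma$ gives

$$R_t\le3\alpha\gamma+\min\Big(\gamma,\frac{UL}{\varepsilon t}\Big)+\min\Big(\gamma,\frac{V_{l_t}^+}{n_t}\Big).$$

For every $A\ge0$,

$$\sum_{n\ge1}\big(\min(\gamma,A/n)-\alpha\gamma\big)_+\le\int_0^\infty\big(\min(\gamma,A/x)-\alpha\gamma\big)_+dx=A\ln(1/\alpha).$$

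The values of $n_t$ for a fixed arm are distinct. Therefore

$$R\le5\alpha\gamma\sigma+\ln(1/\alpha)\Big(\frac{UL}{\varepsilon}+\sum_lV_l^+\Big).$$

Substitute (10), use $5\alpha<1/2$, and take expectations:

$$\mathbb ER=O\big(\varepsilon^2\Phi+L\varepsilon^{-3}\ln^2(1/\varepsilon)\big)=O(\varepsilon^2\Phi+L\varepsilon^{-4}).\tag{11}$$

*Step 3: the target is reached.* Let $\mathcal E$ be the event $\theta_{\sigma+1}\ge\Theta$. If it fails, then $\sigma=G\ge(1-2\varepsilon)T$. In that case, since $1/g$ is nondecreasing,

$$\sum\frac{Z_t}{g(\theta_t)}\le T_\Theta\le(1-3\varepsilon)T.$$

The equality in (10) then yields

$$\frac{\varepsilon\Phi}{6}\le\varepsilon\gamma T\le R+\Big|\sum\frac{\gamma}{g(\theta_t)}(Z_t-c_t)\Big|.$$

By Markov's inequality and (9),

$$\Phi\cdot P(\mathcal E^c)=O\big((\mathbb ER+\sqrt\Phi)/\varepsilon\big).\tag{12}$$

*Step 4: recovering the integral.* Fix $\tau\in[0,\Phi/k]$ and define the predictable weights

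$$\psi_t=\min\Big\{8,\ (1+24\varepsilon)\,\frac{g_{l_t}(\tau)+3R_t/\varepsilon}{c_t}\Big\},$$

with $\psi_t=8$ when $c_t=0$. Writing $W_\tau=\sum\psi_t(Z_t-c_t)$, we get

$$\sum g_{l_t}(\tau)\ge\frac{\sum\psi_tZ_t}{1+24\varepsilon}-|W_\tau|-\frac{3R}{\varepsilon}.\tag{13}$$

Assume that $\mathcal E$ holds, and put $d=2\varepsilon\Phi/k+3\eta/\varepsilon$. Call $z\in[0,\Theta]$ *regular* if it is farther than $d$ from each of $0$, $a$, $\tau$ and $\Theta$. The remaining points of $[0,\Theta]$ have measure at most $6d$.

For a regular $z$, let $\theta=(z+2\varepsilon\tau)/(1+2\varepsilon)$. Then $|\theta-z|\le2\varepsilon\Phi/k$, so $\theta\in(0,\Theta)$, and exactly one live step $t$ has $\theta\in[\theta_t,\theta_{t+1})$. For this step, $|\theta_t-z|\le2\varepsilon\Phi/k+\eta$. Hence $\theta_t$ lies on the same side of $a$ and of $\tau$ as $z$ does, and $|\theta_t-\tau|\ge2\eta/\varepsilon$. It follows that

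$$\zeta:=\frac{z-\theta_t}{\theta_t-\tau}=2\varepsilon+(1+2\varepsilon)\frac{\theta-\theta_t}{\theta_t-\tau}\in[\varepsilon,3\varepsilon].$$

We claim that $\psi_t\ge Y_\tau(z)$. We may assume $Y_\tau(z)>0$. If $z<a$, this means $z>\tau$. Then $\theta_t>\tau$, so $g_{l_t}(\tau)\ge c_t$ and $\psi_t\ge1$, as claimed.

If $z>a$, put $y=y_\tau(z)>0$ and note that $\theta_t=(z+\zeta\tau)/(1+\zeta)$. The tangent to $g$ at $z$ lies below $g$, and $g_{l_t}$ is convex and at most $g$. These two facts give

$$(1+\zeta)g(\theta_t)\ge(1+\zeta y)g(z),\qquad(1+\zeta)c_t\le g(z)+\zeta g_{l_t}(\tau).$$

Eliminating $g(z)$,

$$g_{l_t}(\tau)\ge\frac{g_{l_t}(\tau)}{1+\zeta}\ge\frac{y\,g(\theta_t)}{1+\zeta y}-\frac{g(\theta_t)-c_t}{\zeta}\ge\frac{Y_\tau(z)\,c_t}{1+24\varepsilon}-\frac{3R_t}{\varepsilon}.$$

The last inequality uses $Y_\tau(z)=\min(8,y)$ and $g(\theta_t)\le e^\kappa\gamma\le3\gamma$. This proves the claim.

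The interval $[\theta_t,\theta_{t+1})$ has length $\eta Z_t$, and $dz=(1+2\varepsilon)\,d\theta$. Integrating the claim over the regular points shows that, on $\mathcal E$,

$$\eta\sum\psi_tZ_t\ge\frac1{1+2\varepsilon}\Big(\int_0^\Theta Y_\tau-48d\Big).$$

Since $d/\eta=O(\varepsilon\Phi+1/\varepsilon)$, combining this with (8) and (13) gives, on $\mathcal E$,

$$k\tau+\sum g_{l_t}(\tau)\ge\rho_0\Phi-O(\varepsilon\Phi+1/\varepsilon)-|W_\tau|-\frac{3R}{\varepsilon}.\tag{14}$$

*Step 5: minimizing over $\tau$.* Apply (14) at the grid points $\tau_i=i\varepsilon\Phi/k$ for $0\le i\le m$. Rounding any $\tau\le\Phi/k$ up to the grid increases the left side by at most $\varepsilon\Phi$. For $\tau>\Phi/k$, the left side exceeds $\Phi$. Steps that are not live only add to $F(N)$, and $F(N)\ge0$ off $\mathcal E$. Therefore

$$\mathbb EF(N)\ge\rho_0\Phi-O(\varepsilon\Phi+1/\varepsilon)-\mathbb E\max_i|W_{\tau_i}|-\frac{3\,\mathbb ER}{\varepsilon}-\Phi\cdot P(\mathcal E^c).$$

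By (9), the expected maximum is at most $\sqrt{128(m+1)\Phi}$. Now use (11), (12), Lemma 4.1, and the inequality $\sqrt\Phi/\varepsilon\le\varepsilon\Phi+\varepsilon^{-3}$. This proves (7). ∎

### 4.3 Optimality Analysis

**Matching the best anytime policy.** The next theorem shows that having to learn the distributions costs arbitrarily little in the approximation factor.

**Theorem 4.5.** *For every instance $\mathcal D$ with scores in $[0,1]$, and all $k$ and $T$, Algorithm 2 satisfies*

$$\mathbb E[\mathrm{STK}(S_T)]\ge(\rho(\mathcal D)-14\varepsilon)\,\mathrm{OPT}_T-6B,$$

*where $B=e^{O(1/\varepsilon)}L\ln(2L)$ is the constant of § 3.2.*

*Proof.* Let $\rho$ be attainable for $\mathcal D$. We first construct a good schedule. Take the policy of Definition 2.2 for result size $ck$, where $c$ is a large integer. Let $p_u^*$ be the average of its marginal arm distributions over iterations $(u-1)c+1,\dots,uc$, and put $n_u^*=p_1^*+\dots+p_u^*$. Multiplying both $k$ and the argument of $F$ or $\Phi$ by $c$ multiplies the value by $c$. Lemma 4.1 therefore gives

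$$cF(n_u^*)\ge\rho\big(c\Phi(u)-\sqrt{ck}\big)-o(c)$$

uniformly in $u$. For large $c$ we obtain

$$F(n_u^*)\ge\rho\Phi(u)-B\qquad\text{for all }u.\tag{15}$$

Now condition on $\omega$ and fix an epoch $j$. Apply (6) with $\alpha=\varepsilon$ to its fresh samples. By Markov's inequality and a union bound, with probability at least $1-\varepsilon$ all $2L$ variables $V_l^\pm$ are at most $(2/\varepsilon)\ln(4L/\varepsilon)$. Also $H/\lceil x_j/L\rceil\le2\Lambda L$. On this event, for allocations of total size at most $H$,

$$\hat F\ge(1-\varepsilon)F-B\qquad\text{and}\qquad F\ge(1-\varepsilon)\hat F-B.$$

The same inequalities relate $\hat\Phi(u)$ and $\Phi(u)$ for $u\le H$.

By (15), the schedule $p^*$ is then feasible in Step 2 of Algorithm 2 with $\hat\rho=\rho(1-\varepsilon)^2$. Converting back to $F$ and $\Phi$, the computed schedule satisfies

$$F(p_1+\dots+p_u)\ge\rho(1-\varepsilon)^4\Phi(u)-5B\qquad(0\le u\le H).\tag{16}$$

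If $T<\Lambda L$, the theorem holds because $\mathrm{OPT}_T\le T\le B$. Otherwise, take $j$ with $x_j\le T<x_{j+1}$. Then $\ln(T/x_j)$ is uniform on $[0,1/\varepsilon)$, so $\mathbb Ex_j\le\varepsilon T$.

At most $4\sum_{i\le j}x_i\le8x_j$ iterations precede the schedule of epoch $j$, and that schedule has length at least $T$. Let $u$ be the number of its steps completed by iteration $T$. This number depends only on $\omega$, and $T-8x_j\le u\le T$. By (3), $\mathbb E\Phi(u)\ge(1-8\varepsilon)\Phi(T)$.

Apply Lemma 4.1 to these $u$ steps, conditionally on $\omega$ and the schedule. Together with (16), this gives

$$\mathbb E[\mathrm{STK}(S_T)]\ge\rho(1-\varepsilon)^5(1-8\varepsilon)\Phi(T)-5B-\sqrt{\Phi(T)}.$$

Since $\sqrt{\Phi(T)}\le\varepsilon\Phi(T)+B$, the right side is at least $(\rho-14\varepsilon)\Phi(T)-6B$. Let $\rho\to\rho(\mathcal D)$ and use $\Phi(T)\ge\mathrm{OPT}_T$. The theorem is trivial if the resulting factor is negative. ∎

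**Limits for all algorithms.** The best arm changes with the iteration limit. A geometric ladder of arms makes it impossible to serve all limits at once.

**Theorem 4.6.**

*(a) For every $L$ there is an instance with $L$ arms and $\rho(\mathcal D)\le\sqrt3/2+1/L$. Instances with finitely many integer scores come arbitrarily close to this bound.*

*(b) Let $k\ge L\ge4$ and $T=\lfloor L/2\rfloor$. If one algorithm achieves $\frac12\mathrm{OPT}_T-A$ on all instances with $L$ arms and scores in $\{0,M\}$, then $A\ge M(L-3)/8$.*

*Proof.* (a) The ratio $\rho(\mathcal D)$ is invariant under scaling, so we do not normalize the scores. Fix $q>1$ and $r=q+2$. Arm $l$ scores $q^l$ with probability $r^{-l}$, and $0$ otherwise. Let $T_0=0$ and $T_i=\lfloor kr^i\rfloor$ for $1\le i\le L$. Pulling only arm $i$ shows that $\mathrm{OPT}_{T_i}\ge(1-o(1))kq^i$ as $k\to\infty$.

Consider any anytime policy, and let $X^{(t)}$ be its $t$th score. Using $\tau=q^{i-1}$ in (2),

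$$\sum_{i=1}^L\frac{\mathrm{STK}(S_{T_i})}{kq^i}\le\frac Lq+\frac1k\sum_{t\le T_L}\ \sum_{i:\,T_i\ge t}q^{-i}\big(X^{(t)}-q^{i-1}\big)_+.$$

Suppose arm $l$ is pulled at an iteration $t\in(T_{j-1},T_j]$. The inner sum is zero if $l<j$. Otherwise its conditional mean is $r^{-l}s_{l-j}$, where $s_n=\sum_{i=0}^n(q^i-1/q)$.

Since $q^{n+1}-1/q\le(q+1)(q^n-1/q)$, we have $s_{n+1}\le(q+2)s_n=rs_n$. So whichever arm is pulled, the conditional mean is at most $r^{-j}s_0=r^{-j}(1-1/q)$. Moreover,

$$\sum_{j=1}^L\frac{T_j-T_{j-1}}{kr^j}\le L\Big(1-\frac1r\Big)+\sum_{j\ge1}r^{-j}\le L\Big(1-\frac1r\Big)+1.$$

It follows that

$$\frac1L\sum_{i=1}^L\frac{\mathbb E[\mathrm{STK}(S_{T_i})]}{kq^i}\le1-\frac{q-1}{q(q+2)}+\frac1L.$$

Letting $k\to\infty$ shows that the right side bounds $\rho(\mathcal D)$. At $q=1+\sqrt3$ it equals $\sqrt3/2+1/L$. For integer scores, take a nearby rational $q$ and clear denominators.

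(b) Let a uniformly random arm always score $M$, and let all other arms score $0$. Then $\mathrm{OPT}_T=MT$. The good arm is found within $t$ pulls with probability at most $t/L$. The expected STK is therefore at most $MT(T+1)/(2L)\le M(T+1)/4$. Hence $A\ge M(T-1)/4\ge M(L-3)/8$. ∎

The three theorems combine as follows.

**Corollary 4.7.** *The optimal anytime factor satisfies $0.8209\le\rho^*\le\sqrt3/2$. Every factor below $\rho^*$ is achieved without knowledge of the distributions, with an additive loss independent of $k$ and $T$.*

## 5 Related Work

**Top-$k$ bandits.** The closest work is that of Chang and Nargesian [1]. The model, the STK objective, and the combination of uniform exploration with empirical excess estimates are theirs. Their factor derives from the adaptive greedy guarantee of Asadpour and Nazerzadeh [2].

**Probing with a known budget.** When the distributions and $T$ are both known, the problem is a case of ProbeTop-$k$. Epstein and Ma [3] obtain the factor $1-e^{-k}k^k/k!$ through a linear program, and Gallego and Segev [4] use a minimax benchmark. Our $\Phi$ is a relaxation of this kind, and Lemma 4.1 is a routine estimate in that tradition. Theorem 4.6(a) shows that a factor tending to one is impossible when $T$ is unknown.

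**Bandits with nonlinear objectives.** Agrawal and Devanur [5] and Cassel, Mannor and Zeevi [6] optimize a fixed function of the average outcome or of the empirical distribution. In our problem the relevant quantile, $k/T$, moves with the unknown limit. The case $k=1$ is the extreme bandit. There, Nishihara, Lopez-Paz and Bottou [7] proved a learning lower bound and used two-point arms to show that the best arm depends on the horizon. The instance in Theorem 4.6(a) is in the same spirit.

**Thresholds and unknown horizons.** Exponentially weighted averages of accepted values serve as thresholds in the ad allocation algorithm of Feldman et al. [8]. Our update is a relative of theirs, used here to choose which distribution to sample. Balseiro, Kroer and Kumar [9] optimize a schedule against a window of horizons in resource allocation, and obtain impossibility results from distributions over horizons. Algorithm 2 and Theorem 4.6(a) use the same two ideas. Randomly shifted geometric epochs are a standard device in online search [10].

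## 6 Discussion

### 6.1 The exact ratio

Algorithm 2 approaches the optimal factor $\rho^*$, but we have only located that number between $0.8209$ and $0.8661$. We conjecture that $\rho^*=\sqrt3/2$. By Theorem 4.5, it would suffice to prove this for known distributions.

### 6.2 Scope of the guarantees

Like the analysis in [1], ours concerns a flat collection of arms sampled with replacement. The bounds are informative when $\mathrm{OPT}_T$ is large compared with $ML$, and Theorem 4.6(b) shows that some condition of this kind is needed. The constants in our additive terms are large and unoptimized. We have not evaluated either algorithm experimentally.

## 7 Conclusion

Smoothing the threshold of the greedy rule raises the guarantee for the top-$k$ bandit from about $0.63\,\mathrm{OPT}-\tilde O(T^{2/3})$ to $0.82\,\mathrm{OPT}-O(ML)$. The additive term has optimal order, and the factor is within $0.05$ of the best possible. Planning in epochs comes arbitrarily close to the best possible factor on every instance.
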